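\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\F}{{\cal F}}
\begin{document}

\begin{center}
{\bf THE WORST CASE IN THE LAW OF THE ITERATED LOGARITHM\\[2mm]
FOR MARTINGALES WITH GIVEN MARGINALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $X$ be a real continuous strong Markov martingale starting at zero, and let $M$ be a martingale whose one-dimensional marginals are dominated by those of $X$ in the convex order. If $X$ crosses a positive nondecreasing boundary $b$ with probability $p$, then $M$ crosses $rb$, $r>1$, with probability at most $p/[(1-p)(r-1-\log r)]$. This bound is sharp. When $b\to\infty$, the almost sure value of $\limsup X/b$ is given by an integral test on the marginals of $X$. In discrete time, every real martingale $S$ starting at zero has a Markov martingale with the same marginals which attains the best constant in the bound for $\limsup |S|/b$, simultaneously for all nondecreasing $b\to\infty$. This constant is given by an explicit series.

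\section*{1. Introduction. Notations. Statement of problem.}

Let $S=(S(t))$, $S(0)=0$, be a real martingale, with $t\in\{0,1,2,\dots\}$ or $t\in[0,\infty)$. In continuous time, filtrations satisfy the usual conditions and paths are right-continuous with left limits. The laws of the individual variables $S(t)$ are the {\it marginals} of $S$. For two variables with the same mean, $\xi$ is dominated by $\eta$ in the {\it convex order} if $\E(\xi-x)^+\le\E(\eta-x)^+$ for all $x$.

A {\it norming} is a deterministic, positive, nondecreasing function $b$ of time. In continuous time it is right-continuous, and it may equal $+\infty$ from some positive time on; this covers a finite horizon. For a process $Y$ and $u>0$ put
\[
W(Y;u)=\P\Big(\sup_t\frac{Y(t)}{b(t)}>u\Big).
\]
The law of the iterated logarithm (LIL), in its general form, asks for the value of $\limsup_{t\to\infty}|S(t)|/b(t)$.

{\bf We want to determine what the marginals of a martingale imply about $W$ and about this upper limit, and to find the worst martingale with these marginals.}

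Ostrovsky and Sirota [1] bounded $W$ from above using only exponential estimates for the marginals. They cut time into blocks, applied Doob's inequality in each block, and tested the exactness of the result on examples. The classical martingale LIL [2] uses different data, namely conditional variances and bounds on the increments. The marginals alone do not determine the upper limit (Example C below).

For constant $b$, sharp bounds on $W$ in terms of one marginal are due to Blackwell and Dubins [3] and Az\'ema and Yor [4]; for finitely many marginals see [5], [6]. For general normings, necessary and sufficient conditions in the LIL are known for sums of independent variables [7], [8]. Motoo's test [9] treats recurrent time-homogeneous diffusions. For time-inhomogeneous diffusions the exact results that we know of concern particular coefficients, as in [10].

We prove three theorems. They need no moments beyond the first and no smoothness of the marginals or of the norming.

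\begin{itemize}
\item Theorem 1 estimates $W$ from both sides for every continuous strong Markov martingale. It yields a sharp comparison inequality, similar in purpose to Slepian's lemma for Gaussian processes, whose hypothesis compares only marginals.
\item Theorem 2 is the exact LIL for every such martingale and every finite norming $b\to\infty$.
\item Theorem 3 concerns an arbitrary martingale $S$ in discrete time. One Markov martingale with the same marginals dominates $W(|S|;u)$ for all normings, up to a dilation of $u$ and a factor depending only on that dilation. For $b\to\infty$ it attains the best constant in the LIL for $|S|$.
\end{itemize}

The upper bounds refine the Doob argument of [1]. The main work lies in the lower bounds.

\section*{2. Result for diffusions.}

A {\it martingale diffusion} is a real continuous martingale $X$, $X(0)=0$, with the strong Markov property. This means that for every bounded Borel function $H$ on $[0,\infty)\times C[0,\infty)$ there is a Borel function $h$ such that
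\[
\E[H(\rho,X(\rho+\cdot))\mid\F_\rho]=h(\rho,X(\rho))
\]
for all finite stopping times $\rho$. Time-homogeneity and ellipticity are not assumed.

The class is large. Take any weakly continuous family of centered laws which starts from $\delta_0$, increases in the convex order, and has full support for $t>0$. By a theorem of Lowther ([11], Theorem 1.3 and Section 2.1), it is the family of marginals of a martingale diffusion.

In this section $N(x)$ denotes either $x^+$ or $|x|$. Note that $W(X;u)=W(X^+;u)$. For a nonnegative submartingale $Y$ define
\begin{equation}
I(Y;u)=\int_{ub(0)}^\infty\ \sup_{t:\,ub(t)\le y}\E(Y(t)-y)^+\ \frac{dy}{y^2}.\tag{1}
\end{equation}
This depends only on the marginals of $Y$. If $b$ is finite, continuous and unbounded, then
\begin{equation}
I(Y;u)=\int_0^\infty\E\Big(\frac{Y(t)}{ub(t)}-1\Big)^+\frac{db(t)}{b(t)}.\tag{2}
\end{equation}
For $r>1$ put
\[
\gamma(r)=\int_1^r\frac{r-y}{y^2}\,dy=r-1-\log r .
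\]

\noindent{\bf Theorem 1.} {\it Let $X$ be a martingale diffusion, $Y$ a nonnegative submartingale, $b$ a norming, $u>0$ and $r>1$. Put $p=W(N(X);u)$. Then
\begin{equation}
I(N(X);u)\le\frac{p}{1-p},\qquad W(Y;ru)\le\frac{I(Y;u)}{\gamma(r)}.\tag{3}
\end{equation}
In particular, suppose that
\begin{equation}
\E(Y(t)-y)^+\le\E(N(X(t))-y)^+\quad\mbox{for all }t\ge0,\ y>0.\tag{4}
\end{equation}
Then}
\begin{equation}
W(Y;ru)\le\frac{1}{r-1-\log r}\cdot\frac{p}{1-p}.\tag{5}
\end{equation}

Condition (4) holds for $Y=N(M)$ if $M$ is a martingale and each $M(t)$ is dominated by $X(t)$ in the convex order. Example A shows that for $N(x)=x^+$ the bound (5) is sharp for all $r>1$ and $0<p<1$ for which it does not exceed 1.

\medskip
\noindent{\bf Proof.} Replacing $b$ by $ub$, we may take $u=1$.

\smallskip
{\it Step 1. The upper bound.} Let $\tau=\inf\{t:Y(t)>rb(t)\}$. On $\{\tau<\infty\}$ we have $Y(\tau)\ge rb(\tau)$. Optional stopping gives
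\[
\E[(rb(\tau)-y)^+;\ \tau\le t]\le\E(Y(t)-y)^+ .
\]
Take the supremum over $t$ with $b(t)\le y$ and integrate against $dy/y^2$. We get
\[
I(Y;1)\ge\E\Big[\int_{b(\tau)}^{rb(\tau)}\frac{rb(\tau)-y}{y^2}\,dy;\ \tau<\infty\Big]=\gamma(r)\,W(Y;r).
\]

{\it Step 2. Restarting from zero.} For a stopping time $\rho$ put
\[
\tau(\rho)=\inf\{t\ge\rho:N(X(t))>b(t)\}.
\]
Suppose that $X(\rho)=0$ on $\{\rho<\infty\}$. Since $X$ is continuous and $b$ is nondecreasing, $N(X(\tau(\rho)))=b(\tau(\rho))$ whenever $\tau(\rho)<\infty$. We claim that
\begin{equation}
\P(\tau(\rho)<\infty\mid\F_\rho)\le p\quad\mbox{on }\{\rho<\infty\}.\tag{6}
\end{equation}
The proof adapts the three-copy argument by which Hobson [12] showed that diffusions preserve convexity.

We may assume that $b=\infty$ on $[T,\infty)$ for some $T>0$. Indeed, this change can only decrease $p$, and we can then let $T\to\infty$. Now (6) is trivial on $\{\rho\ge T\}$. By the strong Markov property there is a Borel function $f$ with values in $[0,1]$ such that
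\[
\P(\tau(\theta)<\infty\mid\F_\theta)=f(\theta,X(\theta))
\]
for all finite stopping times $\theta$.

Take three independent copies $X_1,X_2,X_3$ of $X$ together with its filtration, and let $\rho$ refer to the second copy. Let $\tau_i$ be $\tau(0)$ computed for $X_i$ when $i=1,3$, and let $\tau_2$ be $\tau(\rho)$ computed for $X_2$. Put $Z_i(t)=X_i(t\wedge\tau_i)$. Let $Q_i(t)$ be the right-continuous version of the conditional probability of $\{\tau_i<\infty\}$ given the $i$-th copy of $\F_t$. By independence,
\[
\Delta=(Z_3-Z_2)Q_1+(Z_2-Z_1)Q_3-(Z_3-Z_1)Q_2
\]
is a martingale in the product filtration.

Let $\Gamma\subset\{\rho<T\}$ belong to the second copy of $\F_\rho$, and put
\[
G=\Gamma\cap\{Z_1(\rho)\le0<Z_3(\rho)\},\qquad
\theta=T\wedge\inf\{t\ge\rho:Z_2(t)\in\{Z_1(t),Z_3(t)\}\}.
\]
On $G$ we have $Z_1<Z_2<Z_3$ during $[\rho,\theta)$. Also $N(Z_i(t))\le b(t)$ for $i=1,3$ and all $t$, because $b$ is nondecreasing. Hence $N(Z_2)<b$ during $[\rho,\theta)$, and so $\tau_2\ge\theta$.

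If two of the three copies are fixed, $\theta$ is a stopping time for the remaining one. Moreover $Q_i=1$ after $\tau_i$. By Fubini's theorem, almost surely on $G$,
\[
Q_2(\theta)=f(\theta,Z_2(\theta)),\qquad Q_i(\theta)\ge f(\theta,Z_i(\theta)),\quad i=1,3.
\]
If $Z_2(\theta)=Z_i(\theta)$ for $i=1$ or $i=3$, then at time $\theta$ we have $\Delta=(Z_3-Z_1)(Q_i-Q_2)\ge0$. Otherwise $\theta=T$ and $Q_2(T)=0$, so again $\Delta(\theta)\ge0$. Optional stopping now gives $\E[\Delta(\rho);G]\ge0$.

Put $m(t)=\E Z_1(t)^+=\E Z_1(t)^-$. We use $Z_2(\rho)=0$ and integrate $\Delta(\rho)1_G$ over the first and third copies, for a fixed value $\rho=t$. On $\Gamma$ the result is
\[
m(t)\Big(\E[Q_1(t);Z_1(t)\le0]+\E[Q_3(t);Z_3(t)>0]-Q_2(t)\Big)=m(t)\,(p-Q_2(t)).
\]
As $\Gamma$ is arbitrary, $Q_2(\rho)\le p$ wherever $m(\rho)>0$. If $m(t)=0$, then $Z_1(t)=0$ a.s. In that case $\tau_1>t$ and $X_1(t)=0$ a.s., so $f(t,0)=p$. Since $Q_2(\rho)=f(\rho,0)$, this completes the proof of (6).

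\smallskip
{\it Step 3. The lower bound.} Put $\rho_0=0$ and, for $j\ge1$,
\[
\zeta_j=\tau(\rho_{j-1}),\qquad\rho_j=\inf\{t\ge\zeta_j:X(t)=0\}.
\]
By (6), $\P(\zeta_j<\infty)\le p^j$. By continuity, $\zeta_j\to\infty$.

Let $b(t)\le y$. If $N(X(t))>y$, then $\zeta_j\le t<\rho_j$ for some $j$. On $[\zeta_j,\rho_j]$ the martingale $X$ does not change sign. Therefore
\begin{align*}
\E(N(X(t))-y)^+&\le\sum_j\E[\,|X(t\wedge\rho_j)|;\ \zeta_j\le t]=\sum_j\E[b(\zeta_j);\ \zeta_j\le t]\\
&\le\sum_j\E[b(\zeta_j);\ \zeta_j<\infty,\ b(\zeta_j)\le y].
\end{align*}
The last sum does not depend on $t$. Since $\int_a^\infty a\,y^{-2}dy=1$, integration yields
\[
I(N(X);1)\le\sum_{j\ge1}\P(\zeta_j<\infty)\le\frac p{1-p}.
\]
This proves (3). Under (4) we have $I(Y;1)\le I(N(X);1)$, and (5) follows. \hfill$\Box$

\medskip
\noindent{\bf Theorem 2.} {\it Let $X$ be a martingale diffusion, and let $b$ be a finite norming with $b(t)\to\infty$. Put
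\[
L=\inf\{u>0:\ I(N(X);u)<\infty\},\qquad\inf\emptyset=\infty .
\]
Then
\begin{equation}
\limsup_{t\to\infty}\frac{N(X(t))}{b(t)}=L\quad a.s.\tag{7}
\end{equation}
Every nonnegative submartingale $Y$ satisfying (4) has $\limsup Y(t)/b(t)\le L$ a.s.}

\medskip
\noindent{\bf Proof.} For $K\ge b(0)$, replacing $b$ by $\max(b,K)$ only changes the lower limit in (1) to $uK$. It does not change the upper limits in the theorem.

Let $I(N(X);u)<\infty$. The second inequality in (3), with $K\to\infty$, shows that $\P(\limsup Y/b>ru)=0$ for every $r>1$. This gives the upper bound for $Y$, and in particular for $N(X)$.

Conversely, let $\P(\limsup N(X)/b<u)>0$. Then for some $K$ the probability $p$ corresponding to $\max(b,K)$ is less than 1. By the first inequality in (3), the part of the integral (1) over $y\ge uK$ is finite. The rest is finite because $b(t)\to\infty$. Thus $u\ge L$. \hfill$\Box$

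\section*{3. Result for arbitrary martingales in discrete time.}

Let $S(n)$, $n\ge0$, be a real martingale with $S(0)=0$, and let $\mu_n$ be the law of $S(n)$. Put
\[
D_n(x)=\E(S(n)-x)^+-\E(S(n-1)-x)^+ .
\]
This function is continuous, nonnegative and tends to zero at $\pm\infty$. In the sense of distributions, $D_n''=\mu_n-\mu_{n-1}$.

Rare long jumps can make the integral (1) large while $W$ stays small. We therefore replace it by a series that discounts such jumps:
\[
\lambda_n(S;a)=\inf_{y\ge a}\Big\{\frac{D_n(a)}{y}+\P(a<S(n)<y)\Big\},\qquad a>0,
\]
\begin{equation}
\Lambda(u)=\sum_{n\ge1}\big[\lambda_n(S;ub(n))+\lambda_n(-S;ub(n))\big].\tag{8}
\end{equation}
This too depends only on the marginals.

We now construct the worst martingale. On the open set $O_n=\{D_n>0\}$ define the measure
\[
\kappa_n(dx)=\mu_n(dx)/D_n(x).
\]
Let $B$ be a Brownian motion from zero. Normalize its local times $\ell_s(x)$ so that $(B(s)-x)^+-\ell_s(x)$ is a martingale. Let $e_1,e_2,\dots$ be independent standard exponential variables, independent of $B$. Put $T_0=0$, and let $T_n$ be the first time $s\ge T_{n-1}$ at which
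\[
B(s)\notin O_n\qquad\mbox{or}\qquad A_n(s):=\int\big(\ell_s(x)-\ell_{T_{n-1}}(x)\big)\kappa_n(dx)\ge e_n .
\]
By recurrence, $T_n$ is finite whatever the value of $B(T_{n-1})$. We call the interval $[T_{n-1},T_n]$ {\it stage} $n$. We call the Markov chain $X(n)=B(T_n)$ the {\it twin} of $S$. It does not depend on the norming, and $-X$ is the twin of $-S$.

For $n=1$ this is the embedding of Cox, Hobson and Ob{\l}\'oj [13], who derive it from that of Bertoin and Le Jan [14]. The same rule for consecutive marginals is used to calibrate option prices in [15], [16]. What is new here is its extremal property. We need three facts about the construction, and we justify them because our marginals are arbitrary. In the first two, $H\ge T_{n-1}$ is a stopping time for the filtration generated by $B$ and $e_1,\dots,e_{n-1}$.

\smallskip
{\bf 1.} On $\{H\le T_n\}$, given the past up to $H$, the construction continues as if stage $n$ had been started at $B(H)$. This is the strong Markov property of $B$ combined with the lack of memory of $e_n$.

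It follows that the probability of ending stage $n$ above $z$ is a nondecreasing function of the starting point. Indeed, if $x\le x'\le z$, a path from $x$ that ends above $z$ must visit $x'$. If $z\le x\le x'$, a path from $x'$ that ends at or below $z$ must visit $x$.

\smallskip
{\bf 2.} On $O_n$ we have
\begin{equation}
\P(X(n)\in dx,\ T_n<H)=\E\big[\ell_{T_n\wedge H}(x)-\ell_{T_{n-1}}(x)\big]\,\kappa_n(dx).\tag{9}
\end{equation}
To see this, condition on $B$ and $e_1,\dots,e_{n-1}$. Before $B$ leaves $O_n$, the event $\{T_n>s\}$ has probability $e^{-A_n(s)}$, and $T_n$ has law $e^{-A_n(s)}dA_n(s)$. Then apply Fubini's theorem.

\smallskip
{\bf 3.} The martingale $B(\cdot\wedge T_n)$ is uniformly integrable, $X(n)$ has law $\mu_n$, and
\begin{equation}
\E\big[\ell_{T_n}(x)-\ell_{T_{n-1}}(x)\big]=D_n(x).\tag{10}
\end{equation}
In particular, $X$ is a martingale with the same marginals as $S$.

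We argue by induction on $n$. Let $[\alpha,\beta]\subset O_n$, and let $H$ be the first time $s\ge T_{n-1}$ with $B(s)\notin(\alpha,\beta)$. Put
\[
J(x)=\E\big[\ell_{T_n\wedge H}(x)-\ell_{T_{n-1}}(x)\big]=\E(B(T_n\wedge H)-x)^+-\E(X(n-1)-x)^+ .
\]
By (9), $J''=J\kappa_n-\mu_{n-1}$ on $(\alpha,\beta)$. The function $D_n$ satisfies the same equation, so $(D_n-J)''=(D_n-J)\kappa_n$. Thus $|D_n-J|$ is convex on every interval where it is positive. Since $J(\alpha)=J(\beta)=0$, we obtain
\[
|D_n-J|\le\max(D_n(\alpha),D_n(\beta))\quad\mbox{on }[\alpha,\beta].
\]
The right side tends to zero as $(\alpha,\beta)$ increases to a component of $O_n$. This proves (10) on $O_n$. Outside $O_n$ both sides of (10) vanish.

Summing (10) over the stages, we find that $\E(B(s\wedge T_n)-x)^+$ increases to $\E(S(n)-x)^+$ as $s\to\infty$. So the variables $B(s\wedge T_n)$ are dominated by $S(n)$ in the convex order. They are therefore uniformly integrable, and their limit has law $\mu_n$.

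\medskip
\noindent{\bf Theorem 3.} {\it Let $S$ be a real martingale in discrete time with $S(0)=0$, and let $X$ be its twin. Let $b$ be a norming, $u>0$ and $r>1$. Put $p=W(|X|;u)$. Then
\begin{equation}
W(|S|;ru)\le\frac r{r-1}\,\Lambda(u),\qquad\Lambda(u)\le\frac{128\,p}{(1-p)^2},\tag{11}
\end{equation}
and
\begin{equation}
W(|S|;ru)\le\frac{130\,r}{r-1}\,W(|X|;u).\tag{12}
\end{equation}
If $b(n)\to\infty$ and $L=\inf\{u>0:\Lambda(u)<\infty\}\in[0,\infty]$, then}
\begin{equation}
\limsup_{n\to\infty}\frac{|S(n)|}{b(n)}\le L\quad\mbox{a.s.},\qquad
\limsup_{n\to\infty}\frac{|X(n)|}{b(n)}=L\quad\mbox{a.s.}\tag{13}
\end{equation}

Thus $L$ is the smallest constant that bounds the upper limit for all martingales with the marginals of $S$.

\medskip
\noindent{\bf Proof.} Write $a_n=ub(n)$.

\smallskip
{\it Step 1. The upper bound.} Choose any $y_n\ge a_n$ and put
\[
V_n=(S(n)-a_n)^+,\qquad U_n=\min\Big(\frac{V_n}{(r-1)a_n},1\Big),\qquad U_0=V_0=0,
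\]
\[
d_n=\E[V_n\mid\F_{n-1}]-(S(n-1)-a_n)^+\ge0 .
\]
Then $\E d_n=D_n(a_n)$. Let $m_n=\max((r-1)a_n,\ y_n-a_n)$, so that $m_n\ge(r-1)y_n/r$. We have
\[
U_n\le V_n/m_n+1_{\{a_n<S(n)<y_n\}} .
\]
Using also $U_n\le1$ and the monotonicity of $a_n$, we get $\E[U_n\mid\F_{n-1}]\le U_{n-1}+\xi_n$, where
\[
\xi_n=\frac r{r-1}\,\frac{d_n}{y_n}+\P(a_n<S(n)<y_n\mid\F_{n-1}).
\]
So $U_n-\sum_{k\le n}\xi_k$ is a supermartingale. Stopping it when $U_n$ first equals 1 gives $W(S;ru)\le\sum_n\E\xi_n$. Optimize over the $y_n$ and add the same bound for $-S$. This is the first inequality in (11).

\smallskip
{\it Step 2. Restarting from zero.} In Steps 2--4 we prove the second inequality in (11), and we may assume $p<1$. Let $g(k,x)$ be the probability that $X(j)\le a_j$ for all $j\ge k$, when stage $k$ is started at $x$. By Fact 1, $g(k,\cdot)$ is nonincreasing. We claim that
\begin{equation}
g(n,0)\ge(1-p)^2/8\quad\mbox{for all }n\ge1.\tag{14}
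\end{equation}

Put $a=a_n$ and $\varepsilon=(1-p)/2$, and take $K$ with $K+1>2/\varepsilon$. Let $k\le\infty$ be the first index $k\ge n$ with $g(k,a)\ge\varepsilon$. We first show that
\begin{equation}
g(j,-Ka)\ge\varepsilon\quad\mbox{for }n\le j<k.\tag{15}
\end{equation}
Suppose that this fails for some $j$. For the twin itself consider the event
\[
\Omega_0=\{|X(i)|\le a_i\mbox{ for all }i\},\qquad\P(\Omega_0)=2\varepsilon .
\]
Let $\Omega_1$ be the event that $B$ visits $a$ in one of the stages $n,\dots,j-1$, or that $X(j-1)\ge-Ka$. When the first of these things happens, the conditional probability of $\Omega_0$ is less than $\varepsilon$. Hence $\P(\Omega_0\cap\Omega_1)\le\varepsilon$. On $\Omega_0\setminus\Omega_1$ the Brownian motion moves from $X(n-1)\in[-a,a]$ to $-Ka$ without visiting $a$. This has probability at most $2/(K+1)<\varepsilon$. The two bounds contradict $\P(\Omega_0)=2\varepsilon$, and (15) follows.

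Now start stage $n$ at $0$. Follow $B$ until it leaves $(-Ka,a)$, or until the stages before $k$ have all ended. With probability at least $1/(K+1)$ it has not reached $a$ by then, so no exceedance $X(j)>a_j$ has occurred. On this event there are three cases.
\begin{itemize}
\item $B$ has reached $-Ka$ in a stage $j<k$. Then (15) applies.
\item Stage $k<\infty$ starts at a point $x<a$. Then $g(k,x)\ge g(k,a)\ge\varepsilon$.
\item $k=\infty$ and $B<a$ in all stages. Then no exceedance ever occurs.
\end{itemize}
Thus $g(n,0)\ge\varepsilon/(K+1)$. Letting $K+1\downarrow2/\varepsilon$ gives (14).

\smallskip
{\it Step 3. Counting exceedances separated by zeros.} The path of $B$ is initially {\it unmarked}. An unmarked path becomes {\it marked} at the end of stage $n$ if $X(n)>a_n$. It stays marked until the next zero of $B$. Let $\pi_n$ be the probability that it becomes marked at the end of stage $n$. A first marking has probability at most $p$. By Fact 1 and (14), each further marking has conditional probability at most $1-(1-p)^2/8$. Hence
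\begin{equation}
\Pi:=\sum_n\pi_n\le\frac{8p}{(1-p)^2}.\tag{16}
\end{equation}

Let $G_n$ be the event that the path enters stage $n$ marked. On $G_n$ let $H_n$ be the first zero of $B$ after $T_{n-1}$, and off $G_n$ let $H_n=T_{n-1}$. Split the expected local time (10) into its marked and unmarked parts:
\[
D_n^1(x)=\E\big[\ell_{T_n\wedge H_n}(x)-\ell_{T_{n-1}}(x)\big],\qquad D_n^0=D_n-D_n^1 .
\]

Fix $c>0$. Put $\phi_n(x)=\min(x/(ca_n),1)$ and $v_n=\E[\phi_n(X(n-1));G_n]$. Then $v_n\ge0$ and $v_1=0$. Since $\min(x,z)=x-(x-z)^+$, optional stopping gives
\[
\E[\phi_n(B(T_n\wedge H_n));G_n]=v_n-\frac{D_n^1(ca_n)}{ca_n}.
\]
A path in $G_{n+1}$ either was marked throughout stage $n$ or became marked at its end. Also $\phi_{n+1}\le\phi_n\le1$ on $[0,\infty)$. Therefore $v_{n+1}\le v_n-D_n^1(ca_n)/(ca_n)+\pi_n$. Summation yields
\begin{equation}
\sum_n\frac{D_n^1(ca_n)}{ca_n}\le\Pi\quad\mbox{for every }c>0.\tag{17}
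\end{equation}

{\it Step 4. One stage.} Fix $n$ and omit it from $a_n,\pi_n,\kappa_n,D_n^0,D_n^1$. We prove that
\begin{equation}
\lambda_n(S;a)\le4\pi+\frac{D^1(a)}{a}+3\,\frac{D^1(3a/2)}{3a/2}.\tag{18}
\end{equation}

Let $\nu^1(dx)=\P(X(n)\in dx,\ T_n<H_n)$ and $\nu^0=\mu_n-\nu^1$. Then $\nu^0((a,\infty))=\pi$. By (9),
\[
\nu^1=D^1\kappa,\qquad\nu^0=D^0\kappa\qquad\mbox{on }O_n .
\]
We have $B(H_n)\le a$: this value is $0$ on $G_n$, and off $G_n$ there was no exceedance at time $n-1$. Put $d=D^0(a)$. For $x\ge a$ it follows that
\[
D^0(x)=\int(z-x)^+\nu^0(dz)\ge d-\pi(x-a).
\]

If $d\le3\pi a$, the choice $y=a$ in the definition of $\lambda_n$ gives (18).

Otherwise $d>0$, hence $\pi>0$. Put $l=d/(3\pi)>a$ and $y=a+l$. On $[a,y]$ we have $D^0\ge2d/3$. So $[a,y]\subset O_n$ and $\kappa((a,y))\le3\pi/(2d)=1/(2l)$. Consequently
\begin{equation}
w:=\nu^1((a,y))\le\frac1{2l}\max_{[a,y]}D^1 .\tag{19}
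\end{equation}
From
\[
D^1(x)=\E\big[(B(T_n\wedge H_n)-x)^+-(X(n-1)-x)^+;\ G_n\big]
\]
we see that $(D^1)''\le\nu^1$ on $(0,\infty)$. Therefore the function
\[
\widetilde D(x)=D^1(x)+\int_{(a,y)}(\min(x,z)-a)\,\nu^1(dz)
\]
is concave on $[a,y]$, and there $0\le D^1(x)\le\widetilde D(x)\le D^1(x)+w(x-a)$. The point $3a/2$ is at distance at least $a/2$ from both ends of this interval, whose length is $l$. Concavity and nonnegativity give
\[
\max_{[a,y]}D^1\le\frac{2l}{a}\,\widetilde D(3a/2)\le\frac{2l}a\Big(D^1(3a/2)+\frac{wa}2\Big).
\]
Together with (19) this shows that $w\le2D^1(3a/2)/a$. Finally,
\[
\lambda_n(S;a)\le\frac{d+D^1(a)}y+\pi+w\le4\pi+\frac{D^1(a)}a+w,
\]
which proves (18).

By (16)--(18), $\sum_n\lambda_n(S;a_n)\le8\Pi\le64p/(1-p)^2$. Adding the same bound for $-S$ completes the proof of (11). If $p\le1/130$, then $(1-p)^2\ge128/130$, and (12) follows from (11). If $p>1/130$, then (12) is trivial.

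\smallskip
{\it Step 5. The upper limit of $S$.} Let $b(n)\to\infty$ and $\Lambda(u)<\infty$. In Step 1 take $r=2$ and choose the $y_n$ so that $\sum\E\xi_n<\infty$. The supermartingale of Step 1 is then bounded in $L_1$, so $U_n$ converges a.s. to some $U$. We show that $U=0$ a.s.

On $\{U>0\}$ we have $V_n\to\infty$, and eventually $S(n)>a_n$. By the Borel--Cantelli lemma, eventually $S(n)\ge y_n$ there. Since $V_n\ge U_nS(n)/2$, there is a rational $c>0$, depending on the path, with $V_n\ge cy_n$ eventually.

Fix $c$ and work on the event where this happens. L\'evy's conditional Borel--Cantelli lemma gives $\P(V_n\ge cy_n\mid\F_{n-1})\to1$. We also have $\E[V_n\mid\F_{n-1}]\le V_{n-1}+d_n$ and $\sum d_n/y_n<\infty$. By Markov's inequality, $\liminf V_{n-1}/y_n\ge c$. Hence $\sum d_n/(1+V_{n-1})<\infty$. Following Robbins and Siegmund [17], we note that
\[
(1+V_n)\prod_{k\le n}\Big(1+\frac{d_k}{1+V_{k-1}}\Big)^{-1}
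\]
is a nonnegative supermartingale. So $V_n$ is bounded on this event, which is incompatible with $V_n\to\infty$.

Thus $U=0$, that is, $\limsup S(n)/b(n)\le u$ a.s. The same holds for $-S$. This proves the inequality in (13). It applies to $X$ as well, since $X$ has the same marginals.

\smallskip
{\it Step 6. The upper limit of $X$.} Suppose that $\P(\limsup|X(n)|/b(n)<u)>0$. Then for some $k\ge1$ the event $\{|X(n)|\le a_n\mbox{ for all }n\ge k\}$ has positive probability. The twin of the martingale $(0,S(k),S(k+1),\dots)$ has the law of $(0,X(k),X(k+1),\dots)$. Apply (11) to it, with the norming $b(k),b(k+1),\dots$. Now $p<1$, so the terms of (8) with $n>k$ have a finite sum. Every term of (8) is finite, and hence $u\ge L$. \hfill$\Box$

\section*{4. Examples.}

{\bf A. Exactness of (5).} Fix $0<p<1$, $r>1$ and $\varepsilon>0$, and put $z=p/(1-p)$. We construct a norming, a martingale diffusion $X$ and a martingale $M$, with each $M(t)$ dominated by $X(t)$ in the convex order, such that
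\[
W(X;1)=p,\qquad W(M;r)\ge\min(1,z/\gamma(r))-\varepsilon .
\]

Take $0<z'<\min(z,\gamma(r))$, $r'>r$ and $h>1$. Define $q_0,q_1,\dots$ recursively by
\begin{equation}
\sum_{j\le k}q_j\,(r'h^j-h^k)^+=z',\qquad k\ge0.\tag{20}
\end{equation}
By induction $q_k\ge0$, because the terms with $j<k$ do not increase when $h^{k-1}$ is replaced by $h^k$. Multiply (20) by $h^{-k}-h^{-k-1}$ and sum over $k$. This gives $\sum q_j=z'/\gamma'$, where
\[
\gamma'=\sum_{i\ge0}(r'-h^i)^+(h^{-i}-h^{-i-1}).
\]
This is an upper Riemann sum for $\gamma(r')$. Hence $\sum q_j<1$, and we can choose $z',r',h$ and $n$ so that
\[
q_0+\dots+q_n\ge\min(1,z/\gamma(r))-\varepsilon .
\]

Let $b=1$ on $[0,1)$ and $b=h^k$ on $[2k+1,2k+3)$. The martingale $M$ starts at zero and moves only at the times $2k+2$, $0\le k\le n$. At time $2k+2$ a set of probability $q_k$ of the paths not yet stopped jumps to $r'h^k$ and stops for good. The other unstopped paths jump to the common negative value that preserves the mean. Then $W(M;r)=q_0+\dots+q_n$. By (20),
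\begin{equation}
\E(M(2k+2)-x)^+\le z'+(h^k-x)^+ .\tag{21}
\end{equation}

Take a large $R$. During $[0,1]$ let $X$ be a Brownian motion stopped on leaving $(-z,R)$, run with a deterministic clock that maps $[0,1)$ onto $[0,\infty)$. During $[2k+1,2k+2]$, $0\le k\le n$, let the paths lying in $(-R,h^k)$ run in the same way until they leave that interval. At all other times $X$ is constant.

This is a martingale diffusion. A first crossing of $b$ can occur only during $[0,1]$, so $W(X;1)=z/(1+z)=p$. The variable $X(2k+2)$ takes only the values $-R$, $h^k$ and $R$, the last with probability $z/(R+z)$. Hence
\[
\E(X(2k+2)-x)^+\to z+(h^k-x)^+\quad\mbox{as }R\to\infty,
\]
uniformly on bounded sets of $x$. By (21), for large $R$ we have $\E(M(2k+2)-x)^+\le\E(X(2k+2)-x)^+$ on a bounded interval containing the range of $M$. Outside that interval the left side equals $(-x)^+$, and Jensen's inequality applies. Between the times $2k+2$ the process $M$ is constant, while the marginals of $X$ increase in the convex order. So the domination holds for all $t$.

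\medskip
{\bf B. The dilation $r>1$ is needed in Theorem 1, even for equal marginals.} Let $w$ be a planar Brownian motion. Then $X(t)=t-|w(t)|^2/2$ is a martingale diffusion. Let $g(t)$ be the last point in $(0,t]$ of a Poisson process with intensity $ds/s$, and put
\[
A(t)=\log(t/g(t)),\qquad M(t)=t\,(1-A(t)),\qquad M(0)=0 .
\]
For $0<s<t$ we have $\E[1-A(t)\mid\F_s]=(s/t)(1-A(s))$, so $M$ is a martingale. Both $A(t)$ and $|w(t)|^2/(2t)$ are standard exponential, so $M$ and $X$ have the same marginals.

Take $b(t)=\max(1,t)$ for $t<2$, and $b=\infty$ afterwards. With probability $1/2$ there is a Poisson point $t\in[1,2)$, and at such a point $M(t)=b(t)$. Thus $W(M;u)\ge1/2$ for all $u<1$. On the other hand, $W(X;u)\to0$ as $u\uparrow1$, since $w$ never returns to the origin. So no inequality $W(M;u)\le C\,W(X;u)$ can hold.

\medskip
{\bf C. The Markov property is needed.} We use an example of Oleszkiewicz [18]. Let $\eta_1,\eta_2$ be standard normal variables and $w$ a two-sided real Brownian motion, all independent. Then
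\[
M(t)=\sqrt t\,\big(\eta_1\cos w(\log t)+\eta_2\sin w(\log t)\big)
\]
is a continuous martingale with the marginals of Brownian motion. But $M(t)/\sqrt t$ is a.s. bounded. With the classical norming its upper limit is therefore $0$, while $L=1$.

\medskip
{\bf D. The normings of [1].} Let $X$ be a martingale diffusion, and let $\sigma(t)$ increase continuously to infinity. Suppose that for some $m>0$
\[
\log\P(|X(t)|>x\sigma(t))\sim-x^m\quad\mbox{as }x\to\infty,
\]
uniformly for large $t$. Take $b=\sigma(\log\log\sigma)^{1/m}$ for large $t$. For $Y=|X|$ the expectation in (2) equals $(\log b(t))^{-u^m+o(1)}$. So the integral converges for $u>1$ and diverges for $u<1$. By Theorem 2,
\[
\limsup_{t\to\infty}\frac{|X(t)|}{\sigma(t)(\log\log\sigma(t))^{1/m}}=1\quad\mbox{a.s.}
\]
Thus the norming used for upper bounds in [1] is exact for every martingale diffusion with such tails.

\medskip
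{\bf E. Continuity is needed; the strong law.} Let $\xi$ be an integrable centered L\'evy process with Gaussian variance $s^2>0$ and L\'evy measure $\nu$. By [11] there is a martingale diffusion $X$ with the same marginals. We show that $X(t)/t\to0$ a.s. if
\begin{equation}
\int_{|x|>1}|x|\log|x|\,\nu(dx)<\infty,\tag{22}
\end{equation}
and that otherwise $\limsup|X(t)|/t=\infty$ a.s. In contrast, $\xi(t)/t\to0$ a.s. in both cases.

Take $b(t)=1+t$. Separate from $\xi(t)$ the compensated sum of the jumps of modulus greater than $t$, and use $(|\alpha+\beta|-y)^+\le\alpha^2/(4y)+|\beta|$. For $t\ge1$ this gives
\[
\E(|\xi(t)|-ub(t))^+\le\frac1{4u}\Big(s^2+\int_{|x|\le t}x^2\,\nu(dx)\Big)+2t\int_{|x|>t}|x|\,\nu(dx).
\]
For a lower bound, Jensen's inequality lets us keep only the compensated jumps of modulus greater than $4ut$. Their expected number tends to zero, and their compensator is $o(t)$. The event that there is exactly one of them gives, for large $t$,
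\[
\E(|\xi(t)|-ub(t))^+\ge\frac t4\int_{|x|>4ut}|x|\,\nu(dx).
\]
Integrate both bounds against $dt/t^2$. By (2), $I(|X|;u)$ is finite for all $u$ under (22), and infinite for all $u$ otherwise. Theorem 2 gives the assertion.

\section*{5. Concluding remarks.}

{\bf 1.} Integrating (12), we get for every nondecreasing function $\Psi\ge0$
\[
\E\,\Psi\Big(\frac1r\sup_n\frac{|S(n)|}{b(n)}\Big)\le\frac{130\,r}{r-1}\ \E\,\Psi\Big(\sup_n\frac{|X(n)|}{b(n)}\Big).
\]
Moment and exponential bounds of the kind studied in [1] therefore pass from the twin to every martingale with the same marginals. The corresponding statement holds in Theorem 1, under (4), with the constant $1+1/\gamma(r)$. Indeed, the minimum of 1 and the right side of (5) is at most $(1+1/\gamma(r))\,p$.

\smallskip
{\bf 2.} Theorem 3 remains true when $|S|$ is replaced by a nonnegative submartingale $Y$ with $Y(0)=0$, for instance by the norm of a martingale in a Banach space. The symmetrized laws of $Y(n)$ increase in the convex order, which is all that the construction of $X$ requires. For these laws $\Lambda(u)=\sum_n\lambda_n(Y;ub(n))$. The one-sided arguments of Steps 1 and 5 use only the submartingale property.

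\smallskip
{\bf 3.} The constants 128 and 130 have not been optimized. We have not determined the best dependence on $r$ when the marginals are equal rather than dominated. In discrete time the lower bounds are proved for $|X|$ only; we do not claim their one-sided versions.

\section*{References}

\begin{enumerate}
\item Ostrovsky E., Sirota L., 2008. {\it Exponential bounds in the law of iterated logarithm for martingales.} arXiv preprint, January 2008.
\item Hall P., Heyde C.C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.
\item Blackwell D., Dubins L.E., 1963. {\it A converse to the dominated convergence theorem.} Illinois J. Math., {\bf 7}, 508--514.
\item Az\'ema J., Yor M., 1979. {\it Une solution simple au probl\`eme de Skorokhod.} S\'eminaire de Probabilit\'es XIII, Lecture Notes in Math., {\bf 721}, 90--115.
\item Brown H., Hobson D., Rogers L.C.G., 2001. {\it The maximum maximum of a martingale constrained by an intermediate law.} Probab. Theory Related Fields, {\bf 119}, 558--578.
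\item Henry-Labord\`ere P., Ob{\l}\'oj J., Spoida P., Touzi N., 2016. {\it The maximum maximum of a martingale with given $n$ marginals.} Ann. Appl. Probab., {\bf 26}, 1--44.
\item Martikainen A.I., Petrov V.V., 1977. {\it On necessary and sufficient conditions for the law of the iterated logarithm.} Theory Probab. Appl., {\bf 22}, 16--23.
\item Klass M.J., Tomkins R.J., 1984. {\it On the limiting behavior of normed sums of independent random variables.} Z. Wahrsch. Verw. Gebiete, {\bf 68}, 107--120.
\item Motoo M., 1959. {\it Proof of the law of iterated logarithm through diffusion equation.} Ann. Inst. Statist. Math., {\bf 10}, 21--28.
\item Gradinaru M., Offret Y., 2013. {\it Existence and asymptotic behaviour of some time-inhomogeneous diffusions.} Ann. Inst. H. Poincar\'e Probab. Statist., {\bf 49}, 182--207.
\item Lowther G., 2008. {\it Fitting martingales to given marginals.} arXiv:0808.2319.
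\item Hobson D., 1998. {\it Volatility misspecification, option pricing and superreplication via coupling.} Ann. Appl. Probab., {\bf 8}, 193--205.
\item Cox A.M.G., Hobson D., Ob{\l}\'oj J., 2011. {\it Time-homogeneous diffusions with a given marginal at a random time.} ESAIM Probab. Stat., {\bf 15}, S11--S24; arXiv:0912.1719.
\item Bertoin J., Le Jan Y., 1992. {\it Representation of measures by balayage from a regular recurrent point.} Ann. Probab., {\bf 20}, 538--548.
\item Andreasen J., Huge B., 2011. {\it Volatility interpolation.} Risk, March 2011.
\item Carr P., Nadtochiy S., 2017. {\it Local variance gamma and explicit calibration to option prices.} Math. Finance, {\bf 27}, 151--193.
\item Robbins H., Siegmund D., 1971. {\it A convergence theorem for non negative almost supermartingales and some applications.} In: Optimizing Methods in Statistics, Academic Press, 233--257.
\item Oleszkiewicz K., 2008. {\it On fake Brownian motions.} Statist. Probab. Lett., {\bf 78}, 1251--1254.
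\end{enumerate}

\end{document}
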